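\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\db}{\bar{\partial}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lD}{\lambda_{\mathbb{D}}}

\begin{document}

\begin{center}
{\Large\textbf{A central limit theorem for the planar Coulomb gas with $\beta \le 2$ in Wasserstein metric}}

\vspace{6mm}

{\footnotesize \textbf{Keywords:} Coulomb gas, Ginibre ensemble, circular law, \\ optimal transport, central limit theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The planar Coulomb gas in a quadratic potential is a system of $N$ repelling points at inverse temperature $\beta$, whose empirical measure converges to the circular law. For $\beta=2$ the points are the eigenvalues of a complex Ginibre matrix. We study the distance from the empirical measure to the circular law in the Wasserstein metric $W_p$. For every fixed $0<\beta \le 2$ and $1 \le p<\infty$, we show that this distance has expected value of order $N^{-1/2}$ and variance of order $N^{-2}$, and that it is asymptotically Gaussian when normalized by its mean and standard deviation. The proof uses neither a determinantal structure nor a formula for the distance. It splits the optimal transport cost into almost independent contributions of concentric annuli.
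\end{abstract}

\section{Introduction}

The eigenvalues of a large random matrix follow their limiting distribution much more closely than independent points do, and the Wasserstein metric is a natural way to measure this. For Haar distributed matrices from the compact classical groups, Borda \cite{B} found the expected value, the variance and the limit law of the squared $W_2$ distance to uniformity. The limit is a weighted sum of squares of Gaussians. His proof rests on the determinantal structure of the eigenvalues and on a Fourier formula for $W_2$ on the circle, and he points out that no such formula exists for $p \neq 2$ or in higher dimensions. In this paper, we prove a limit law for a two-dimensional spectrum without either tool.

Let $\beta>0$, and let $(z_1, \ldots, z_N) \in \C^N$ be a random vector with density proportional to
\begin{equation}\label{density}
\prod_{i<j} |z_i-z_j|^{\beta} \exp \bigg( -\frac{\beta}{2} \sum_{i=1}^N |z_i|^2 \bigg) .
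\end{equation}
This is the planar Coulomb gas, or one-component plasma. For $\beta=2$ it is the law of the eigenvalues of an $N \times N$ matrix with i.i.d.\ standard complex Gaussian entries \cite{G}. The empirical measure
\[ \mu_N = \frac{1}{N} \sum_{i=1}^N \delta_{z_i/\sqrt{N}} \]
converges to the uniform probability measure $\lD$ on the unit disk. For $1 \le p<\infty$ and measures $\mu, \nu$ on $\C$ with the same finite mass, let
\[ W_p (\mu, \nu) = \inf_{\vartheta} \left( \int_{\C^2} |x-y|^p \, \dd \vartheta (x,y) \right)^{1/p} , \]
where $\vartheta$ runs over the measures with marginals $\mu$ and $\nu$.

Earlier work on $W_p(\mu_N, \lD)$ concerns its size. After the first rates of Meckes and Meckes \cite{MM} for $\beta=2$, Chafa\"{\i}, Hardy and Ma\"{\i}da \cite{CHM} obtained the bound $\sqrt{(\log N)/N}$ in $W_1$ for Coulomb gases. For $\beta=2$, the optimal order $N^{-1/2}$ is due to Jalowy \cite{J} in $W_1$ and to Prod'homme \cite{P} in $W_2$. Optimal rates are also known for random normal matrices \cite{GA1}, for several processes on compact manifolds \cite{GA2}, and for large classes of hyperuniform processes \cite{BDG,HL,LY}. Our first result determines the order of the fluctuations.

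\begin{thm}\label{main} Let $0<\beta \le 2$ and $1 \le p<\infty$. For all large enough $N$,
\[ \E W_p (\mu_N, \lD) \asymp \frac{1}{\sqrt{N}} \qquad \textrm{and} \qquad \Var W_p (\mu_N, \lD) \asymp \frac{1}{N^2} \]
with positive implied constants depending only on $\beta$ and $p$.
\end{thm}

Our main result is the limit law.

\begin{thm}\label{clt} Let $0<\beta \le 2$ and $1 \le p<\infty$. Then
\[ \frac{W_p (\mu_N, \lD) - \E W_p (\mu_N, \lD)}{\sqrt{\Var W_p (\mu_N, \lD)}} \overset{d}{\to} \mathcal{N}(0,1) \qquad \textrm{as } N \to \infty . \]
The same holds with $W_p^p$ in place of $W_p$.
\end{thm}

The picture is thus different from that on the circle. There a bounded number of Fourier modes carries most of the variance. Here the fluctuation is a sum of many small, almost independent contributions. We do not prove that $N^2 \Var W_p$ converges, and we make no claim for $\beta>2$. The assumption $\beta \le 2$ enters only through Lemma \ref{covlemma}. For independent uniform points on a flat torus, limit laws for the quadratic cost were recently found by Feng and Mordant \cite{FM} and Feng \cite{F}.

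The difficulty is that optimal transport is a global problem. In the scale of \eqref{density} the total cost is of order $N$ and fluctuates by $\sqrt{N}$, so the usual comparison with a sum of local problems, whose error is $o(N)$, is far too rough. We show that a comparison with a small error per point nevertheless forces the \emph{gradients} of the two costs to be close, because the optimal cells are stable. A Poincar\'e inequality then controls the variance of the difference. The local problems live on concentric annuli, and may leave mass unmatched at a price. We find suitable deterministic prices without computing them, by compactness, concentration and concavity (Proposition \ref{split}). The annuli are almost independent by exponential decay of covariances. The lower bound for the variance comes from the observation that three points forming a tiny equilateral triangle cannot all be near a critical position of the cost.

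Several tools come from earlier work. The Poincar\'e inequality for symmetric functions was proved with H\"ormander's $\db$ estimate by Chafa\"{\i} \cite{C} and Suzuki \cite{S} for $\beta=2$, and by Rosenzweig \cite{R} for $\beta \le 2$. Boursier and Lebl\'e \cite{BL} use the same estimate in their proof of the existence of a fluid phase. We claim no novelty for these ideas or for decay of correlations as such. The form we need combines them with a weighted argument in the style of Helffer and Sj\"ostrand \cite{HS}. The bound on the joint intensities follows the method of Thoma \cite{T1,T2}. Transport with a boundary reservoir goes back to \cite{BB,FG}, and our stability lemma is a quantitative relative of the uniqueness argument of Huesmann and Sturm \cite{HSt}. For $p>1$ we also use high moments of the optimal displacement. Goldman, Koch and Trevisan \cite{GKT} proved such bounds, up to logarithms, for random matching on the torus, using a $p$-harmonic approximation (see also Koch \cite{K}). We need a version up to the boundary and without logarithms, and prove it in the Appendix by the method of Caffarelli and Peral \cite{CP}.

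\section{Preliminaries}

Throughout, $\alpha=\beta/2 \in (0,1]$ and $N$ is large. Implied constants may depend on $\beta$, on $p$ and on the exponents of the moments considered. Let $m$ be the Lebesgue measure divided by $\pi$, so that the disk $B(x,r)$ has measure $r^2$. Integrals and convolutions on $\C$ are with respect to $m$ unless another measure is shown. We write $x \cdot y$ for the real scalar product, $q'$ for the conjugate exponent of $q$, $\| \cdot \|_s$ for the $L^s$ norm of a random variable, and $\M$ for the Hardy--Littlewood maximal operator. If $\Omega$ is a disk or the plane, then a Sobolev function $u$ on $\Omega$ satisfies \cite{Ha}
\begin{equation}\label{hajlasz}
|u(x)-u(y)| \ll |x-y| \big( \M (\one_{\Omega} |\nabla u|)(x) + \M (\one_{\Omega} |\nabla u|)(y) \big)
\end{equation}
for all $x,y \in \Omega$ outside a null set.

A function $F$ on $\C^N$ is \emph{admissible} if it is symmetric, locally Lipschitz, and its gradient has polynomial growth. It is \emph{invariant} if $F(e^{\ii t}z)=F(z)$ for all real $t$. We write $\nabla_i$ and $\db_i$ for derivatives in $z_i$, and $|\nabla F|^2=\sum_i |\nabla_i F|^2$.

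\subsection{A reduction step}

Let $D=B(0,\sqrt{N})$, let $m_D$ be the restriction of $m$ to $D$, and put
\[ X=\sum_{i=1}^N \delta_{z_i}, \qquad C_p = W_p^p (X,m_D) = N^{1+p/2} W_p^p (\mu_N, \lD) . \]
We will show that
\begin{equation}\label{goal}
\E C_p \asymp N, \qquad \Var C_p \gg N, \qquad \| C_p - \E C_p \|_4 \ll \sqrt{N},
\end{equation}
and that $C_p$ is asymptotically Gaussian. Both theorems follow. Indeed, let $\xi=C_p/\E C_p-1$. Then $\| \xi \|_2 \asymp N^{-1/2}$, and $(1+\xi)^{1/p} = 1+\xi/p+O(\xi^2)$ with $\| \xi^2 \|_2 \ll 1/N$.

Let $c(x)=|x|^p$. By Kantorovich duality \cite{V}, there are weights $w_1, \ldots, w_N$ such that, with
\[ \varphi (x) = \max_i \big( w_i - c(x-z_i) \big), \qquad V_i = \{ x \in D \, : \, \varphi (x) = w_i - c(x-z_i) \} , \]
each cell $V_i$ has measure $1$, and the map $T$ equal to $z_i$ on $V_i$ is the optimal transport. The cells overlap in null sets, since $c(x-z_i)-c(x-z_j)$ is strictly monotone on almost every line parallel to $z_j-z_i$. As $m(V_i)=1$, we always have $C_p \gg N$.

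The function $C_p$ is admissible and invariant. Moving the points while keeping the cells fixed gives a differentiable upper bound which touches $C_p$. Hence almost everywhere
\begin{equation}\label{gradient}
\nabla_i C_p = g_i := \int_{V_i} \nabla c(z_i-x) \, \dd m(x) .
\end{equation}
We write $\tau (x) = |T(x)-x|$ for $x \in D$, and $\tau=0$ outside $D$.

\subsection{Joint intensities}

Let $\rho_k$ be the $k$-point intensity of $X$ with respect to $m$, with $\rho_0=1$. For a finite set $Y \subset \C$, let
\[ h_Y (x) = e^{-\alpha |x|^2} \prod_{y \in Y} |x-y|^{\beta} . \]

\begin{lem}\label{intensity} We have $\rho_{k+1}(x_1, \ldots, x_k, x) \ll \rho_k (x_1, \ldots, x_k)$ uniformly in all variables.
\end{lem}

\begin{proof} Fix distinct $x_1, \ldots, x_k$. The ratio $\rho (x)$ of the two sides is the intensity of the remaining points when $k$ points are frozen at $x_1, \ldots, x_k$. It has the form $\rho (x) = \int h_Y(x) \, \dd \nu (Y)$, where $Y$ is the set of the other $N-1$ points, and it attains its maximum at some $x_0$. Let $n(Y)=|Y \cap B(x_0,1)|$. The mean of $\log h_Y$ on the circle $|x-x_0|=r$ is
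\[ \log h_Y (x_0) - \alpha r^2 + \beta \sum_{y \in Y} \log^+ \frac{r}{|y-x_0|} . \]
Choose $n_0$ with $e^{-4\alpha} 2^{\beta n_0} \ge 2$. If $n(Y) \ge n_0$, then by the Jensen inequality the mean of $h_Y$ on the circle of radius $2$ is at least $2h_Y(x_0)$. By maximality, these $Y$ contribute at most $\rho (x_0)/2$ to $\rho (x_0)$. For the other $Y$ we use $h_Y(x_0) \le e^{\alpha} \int_{B(x_0,1)} h_Y$. The integral of $\int_{B(x_0,1)} h_Y$ over $\{ n(Y)<n_0 \}$ is the expected number of free points in $B(x_0,1)$, counted only when this disk contains at most $n_0$ points. Hence $\rho (x_0) \le 2 e^{\alpha} n_0$.
\end{proof}

Expanding powers into factorial moments, we get for all Borel sets $A$, unit squares $Q$, $r>0$ and $s \ge 1$,
\begin{equation}\label{counts}
\begin{split} &\| X(A) \|_s \ll 1+m(A), \qquad \E X(Q)^2 \ll \E X(Q), \\ &\E \sum_i X(B(z_i,1))^s \ll N, \qquad \E \# \{ (i,j) : i \neq j, \ |z_i-z_j| \le r \} \ll Nr^2 . \end{split}
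\end{equation}

\subsection{Covariance inequalities}

\begin{lem}\label{covlemma} Let $F,G : \C^N \to \C$ be admissible.
\begin{enumerate}
\item[(i)] For any $2 \le s<\infty$, we have $\| F-\E F \|_s \ll \| \nabla F \|_s$.
\item[(ii)] Let $F$ be invariant, and let $A,A' \subseteq \C$. Assume that almost everywhere $\nabla_i F=0$ if $z_i \notin A$, and $\nabla_i G=0$ if $z_i \notin A'$. Then
\[ |\E F \bar{G} - \E F \, \E \bar{G}| \ll e^{-\sqrt{\alpha} \, \dist (A,A')} \| \nabla F \|_2 \| \nabla G \|_2 . \]
\item[(iii)] If $v_1, \ldots, v_N : \C^N \to \C$ are smooth and bounded with bounded gradients, then
\[ \bigg| \E \sum_i \bar{v}_i \db_i F \bigg|^2 \le \Var F \cdot \E \bigg( \alpha \sum_i |v_i|^2 + \sum_{i,j} |\db_j v_i|^2 \bigg) . \]
\end{enumerate}
\end{lem}

\begin{proof} Fix $N$. Let $\sigma$ be a smooth radial probability density supported in $B(0,\varepsilon)$ such that $|x|^2 \sigma (x) \le \varepsilon$. It exists because $|x|^{-2}$ is not integrable at $0$. Put
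\[ \Delta = \prod_{i<j} (z_i-z_j), \qquad \Phi = \alpha \sum_i |z_i|^2 + (1-\alpha) \sum_{i<j} (\sigma * \log |\cdot|^2)(z_i-z_j) . \]
The function $|\Delta|^2 e^{-\Phi}$ is bounded by \eqref{density}, and converges to it as $\varepsilon \to 0$. Add a constant to $\Phi$ to make it a probability density, and let $\mathbb{E}_{\varepsilon}$ be the corresponding expected value. It suffices to prove the inequalities for $\mathbb{E}_{\varepsilon}$, up to errors which vanish as $\varepsilon \to 0$.

We use the $L^2$ theory of $\db$ in $L^2(\C^N, e^{-\Phi})$ \cite[Chapter IV]{H}. On $(0,1)$-forms $u=(u_i)$, the form $\mathcal{Q}(u,u') = \langle \db u, \db u' \rangle + \langle \db^* u, \db^* u' \rangle$ satisfies the identity
\begin{equation}\label{kodaira}
\begin{split} \mathcal{Q}(u,u') = \int \bigg( &\sum_{i,j} \db_j u_i \overline{\db_j u_i'} + \alpha \sum_i u_i \overline{u_i'} \\ &+ (1-\alpha) \sum_{i<j} \sigma (z_i-z_j) (u_i-u_j) \overline{(u_i'-u_j')} \bigg) e^{-\Phi} . \end{split}
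\end{equation}
Its domain consists of the forms with all $u_i$ and $\db_j u_i$ square integrable. Since $\alpha \le 1$, we have $\mathcal{Q}(u,u) \ge \alpha \| u \|^2$. Hence there is a unique $u$ with $\mathcal{Q}(u,u') = \langle \Delta \db F, u' \rangle$ for all $u'$.

As $\Delta \db F = \db (F \Delta)$ is closed, $\db^* u$ is the minimal solution of $\db U = \db (F\Delta)$. In other words, $F \Delta - \db^* u$ is the orthogonal projection of $F \Delta$ onto the entire functions. It is antisymmetric, so it equals $H \Delta$ with an entire $H$. Thus $F-H$ is orthogonal to $1$ and $H$ under $\mathbb{E}_{\varepsilon}$, and
\begin{equation}\label{representation}
\mathbb{E}_{\varepsilon} (F-H) \bar{G} = \langle u, \Delta \db G \rangle .
\end{equation}

Let $\log \omega$ be bounded and $\sqrt{\alpha}$-Lipschitz on $\C$. Write $\omega_i = \omega (z_i)$ and $\omega u = (\omega_i u_i)$, and take $u'=\omega^2 u$ in \eqref{kodaira}. We have
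\[ \mathrm{Re} \sum_j \db_j u_i \overline{\db_j (\omega_i^2 u_i)} \ge -|\db \omega (z_i)|^2 |u_i|^2 \ge -\frac{\alpha}{4} \omega_i^2 |u_i|^2 \]
and
\[ \mathrm{Re} \, (u_i-u_j) \overline{(\omega_i^2 u_i - \omega_j^2 u_j)} = |\omega_i u_i - \omega_j u_j|^2 - (\omega_i-\omega_j)^2 \, \mathrm{Re} \, u_i \bar{u}_j . \]
Moreover, $\sigma (z_i-z_j)(\omega_i-\omega_j)^2 \ll \varepsilon \omega_i \omega_j$. Therefore
\[ \mathrm{Re} \, \mathcal{Q}(u,\omega^2 u) \ge \big( 3\alpha/4 - O(N \varepsilon) \big) \| \omega u \|^2 . \]
For small $\varepsilon$ this gives $\| \omega u \| \le (2/\alpha) \| \omega \Delta \db F \|$, so by \eqref{representation},
\begin{equation}\label{weighted}
|\mathbb{E}_{\varepsilon} (F-H) \bar{G}| \le \frac{2}{\alpha} \bigg( \mathbb{E}_{\varepsilon} \sum_i \omega_i^2 |\db_i F|^2 \bigg)^{1/2} \bigg( \mathbb{E}_{\varepsilon} \sum_i \omega_i^{-2} |\db_i G|^2 \bigg)^{1/2} .
\end{equation}

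If $F$ is invariant, then so is $H$. Hence $H$ is the constant $\mathbb{E}_{\varepsilon} F$. The choice $\log \omega (x) = \sqrt{\alpha} \min \{ \dist (x,A), \dist (A,A') \}$ proves (ii).

For (i), let $F$ be real and centered. Averaging over rotations gives $H(0) = \mathbb{E}_{\varepsilon} H=0$ and $\mathbb{E}_{\varepsilon} H^2=0$. So $H$ and $\bar{H}$ are orthogonal, and the Bessel inequality yields $2 \mathbb{E}_{\varepsilon} |H|^2 \le \mathbb{E}_{\varepsilon} F^2$. That is, $\mathbb{E}_{\varepsilon} F^2 \le 2 \mathbb{E}_{\varepsilon} (F-H)F$. Now \eqref{weighted} with $\omega=1$ proves the case $s=2$. Applying this case to $|F|^{s/2}$ gives
\[ \| F \|_s^s \le \| F \|_{s/2}^s + O \big( \| F \|_s^{s-2} \| \nabla F \|_s^2 \big), \]
and (i) follows by induction over the ranges $2^k < s \le 2^{k+1}$.

For (iii), note that $\mathbb{E}_{\varepsilon} \sum_i \bar{v}_i \db_i F = \langle (F-\mathbb{E}_{\varepsilon}F) \Delta, \db^* (v \Delta) \rangle$ and $\| \db^* (v\Delta) \|^2 \le \mathcal{Q}(v\Delta, v\Delta)$. The last sum in \eqref{kodaira} contributes $O_{N,v}(\varepsilon^{\beta})$, because of the factor $|z_i-z_j|^{\beta}$ in \eqref{density}.
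\end{proof}

\subsection{Stability of the cells}

For $1 \le R<\infty$, let $\Lambda = pR^{p-1}$ and $\kappa = (p-1)R^p$, and define
\[ c_R (x) = \left\{ \begin{array}{ll} |x|^p & \textrm{if } |x| \le R, \\ \Lambda |x| - \kappa & \textrm{if } |x|>R . \end{array} \right. \]
This function is convex and $\Lambda$-Lipschitz, and $\Lambda |x| - \kappa \le c_R(x) \le c(x)$. Put $c_{\infty}=c$. An \emph{allocation} is a family $f=(f_1, \ldots, f_N)$ of nonnegative functions on $D$ with $\sum_i f_i \le 1$ and $\int f_i \le 1$ for all $i$.

\begin{lem}\label{stability} Let $1 \le R \le \infty$ and $L \ge 1$. Let $\tilde{\varphi}$ be a function and $\tilde{w}_i$ be numbers such that $r_i (x) := \tilde{\varphi}(x) - \tilde{w}_i + c_R (x-z_i) \ge 0$ on $D$. For any two allocations $f,f'$,
\[ \sum_{i \neq j} \int f_i f_j' \ll Z_L + \sum_i \int \left( \frac{|x-z_i|}{L} + L^{4p+12} r_i \right) (f_i+f_i') , \]
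where $Z_L$ depends only on $L$ and the points, and $\E Z_L \ll N/L$. The implied constants do not depend on $R$ or $L$.
\end{lem}

\begin{proof} Let $\delta = L^{-4p-12}$. The sum on the right bounds the contribution of those $(x,i,j)$ for which $|x-z_i|>L$, $|x-z_j|>L$, $r_i(x)>\delta$ or $r_j(x)>\delta$. A pair with $|z_i-z_j|<1/L$ contributes at most $1$.

For any other pair, choose real coordinates $x=(x_1,x_2)$ with $z_i=(0,0)$ and $z_j=(s,0)$, $s \ge 1/L$. It remains to consider the points of the convex set $B(z_i,L) \cap B(z_j,L)$ at which $|r_i-r_j| \le \delta$. Write $c_R(x)=\gamma (|x|)$. If $|x| \le L$ and $|x_2| \ge L^{-4}$, then by the convexity of $\gamma$,
\[ \partial_1^2 c_R (x) \ge \gamma'(|x|) \frac{x_2^2}{|x|^3} \ge L^{-4p-7} . \]
Hence $\partial_1 (r_i-r_j) \ge L^{-4p-8}$ outside the strip $|x_2|<L^{-4}$. Including the strip, the points in question form a set of measure $O(L^{-3})$. We can therefore take
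\[ Z_L = \sum_{i \neq j} \left( \one_{\{ |z_i-z_j|<1/L \}} + L^{-3} \one_{\{ |z_i-z_j| \le 2L \}} \right) , \]
and \eqref{counts} gives $\E Z_L \ll N/L$.
\end{proof}

\section{The expected value and the variance}

\subsection{Upper bounds}

\begin{prop}\label{moments} For any $1 \le q<\infty$, we have $\E \sum_i \dist (z_i,D)^q \ll N$ and $\E C_q \ll N$.
\end{prop}

\begin{proof} By the H\"older inequality we may assume that $q \ge 4$. Let $\eta$ be a smooth radial probability density supported in $B(0,1)$. Let $\Gamma_0 (x)=x/|x|^2$ and $\Gamma = \Gamma_0 * \eta$. Then $\Gamma$ is smooth and odd, $\mathrm{div} \, \Gamma = 2\eta$, and $|\Gamma_0 - \Gamma| \le |x|^{-1} \one_{B(0,1)}$. Consider the centered field
\[ J(x) = \sum_j \Gamma (x-z_j) - \E \sum_j \Gamma (x-z_j) . \]
By \eqref{counts}, all moments of $\sum_j (1+|x-z_j|)^{-4}$ are bounded. Lemma \ref{covlemma} (i) thus gives $\| J(x) \|_s + \| \nabla_x J(x) \|_s \ll 1$. By the Sobolev embedding,
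\begin{equation}\label{supJ}
\Big\| \sup_Q |J| \Big\|_s \ll 1
\end{equation}
for every unit square $Q$ and every $s<\infty$.

We first compare $\rho_1 m$ with $m_D$. Let $n(r)=\E X(B(0,r))$. Since $\rho_1$ is radial,
\[ \mathcal{E}(x) := x - (\Gamma_0 * \rho_1)(x) = x \left( 1-\frac{n(|x|)}{|x|^2} \right) . \]
Since $\rho_1 \ll 1$, this field is $O(1)$-Lipschitz. Let $I = \int |\mathcal{E}|^q \rho_1 <\infty$ and $v=|\mathcal{E}|^{q-2} \mathcal{E}$. Integration by parts in \eqref{density} shows that
\[ \beta \, \E \sum_i v(z_i) \cdot \bigg( z_i - \sum_{j \neq i} \Gamma_0 (z_i-z_j) \bigg) = \E \sum_i \mathrm{div} \, v (z_i) . \]
Here $z_i - \sum_j \Gamma (z_i-z_j) = \mathcal{E}(z_i) - J(z_i) + O(1)$. Symmetrizing in $i$ and $j$ gives
\[ \bigg| \sum_{i \neq j} v(z_i) \cdot (\Gamma_0-\Gamma)(z_i-z_j) \bigg| \ll \sum_i (1+|\mathcal{E}(z_i)|)^{q-2} X(B(z_i,1)) . \]
Consequently,
\[ I \ll \E \sum_i (1+|\mathcal{E}(z_i)|)^{q-1} \big( X(B(z_i,1)) + |J(z_i)| \big) . \]
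By the Young inequality, \eqref{counts} and \eqref{supJ},
\[ I \ll N + \E \sum_i |J(z_i)|^q \ll N + \sum_Q (\E X(Q))^{1/2} , \]
where $Q$ runs over the unit lattice squares. Those meeting $2D$ contribute $O(N)$. On the others $|\mathcal{E}(x)| \ge |x|/2$, so by the Cauchy--Schwarz inequality they contribute $O(I^{1/2})$. Hence $I \ll N$.

The map $x \mapsto \sqrt{n(|x|)} \, x/|x|$ takes $\rho_1 m$ to $m_D$, and moves $x$ by at most $|\mathcal{E}(x)|$. Therefore $W_q^q (\rho_1 m, m_D) \ll N$, which proves the first claim. As it holds for all $q$, the event $\max_i |z_i|>2\sqrt{N}-1$ has probability smaller than any power of $1/N$. By the Cauchy--Schwarz inequality it contributes $O(1)$ to $\E C_q$, and we work on its complement.

Let $f=\sum_i \eta (\cdot - z_i)$. Let $\Theta (x)=x$ on $D$ and $\Theta (x)=N/\bar{x}$ elsewhere, and let $\tilde{f}m$ be the image of $fm$ under $\Theta$. Since $|\Theta (x)-x| \le 2 \, \dist (x,D)$, the first claim gives $\E W_q^q (X,\tilde{f}m) \ll N$. We now use the standard inequality (cf.\ \cite{Le})
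\begin{equation}\label{negativesobolev}
W_q (\tilde{f}m, m_D) \le q \sup \left\{ \int_D u (\tilde{f}-1) \, : \, \int_D |\nabla u|^{q'} \le 1, \ \int_D u=0 \right\} .
\end{equation}
Indeed, the supremum is the least $L^q$ norm of a flux carrying $m_D$ to $\tilde{f}m$ inside $D$. The densities $1+t(\tilde{f}-1)$ are at least $1-t$, so the Benamou--Brenier bound gives the factor $\int_0^1 (1-t)^{1/q-1} \, \dd t=q$.

Given such a $u$, multiply $u \circ \Theta$ by a cutoff at scale $\sqrt{N}$ which equals $1$ on $2D$ and vanishes outside $3D$. The product $\tilde{u}$ satisfies $\int |\nabla \tilde{u}|^{q'} \ll 1$ by the Poincar\'e inequality on $D$, and
\[ \int_D u (\tilde{f}-1) = \int \tilde{u} (f-\one_D) = -\frac{1}{2} \int \nabla \tilde{u} \cdot J + \int \tilde{u} (\eta * \rho_1 - \one_D) . \]
The first term is $\ll (\int_{3D} |J|^q)^{1/q}$. For the second, integrate \eqref{hajlasz} against an optimal coupling of the two bounded densities. This gives the bound $O(W_q ((\eta * \rho_1)m, m_D)) = O(N^{1/q})$. The second claim now follows from \eqref{supJ} and \eqref{negativesobolev}.
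\end{proof}

Counting separately the points within distance $N^{1/4}$ of $D$, we also get
\begin{equation}\label{outside}
\E X(\C \setminus D) = o(N) .
\end{equation}
The following deterministic estimate is proved in the Appendix.

\begin{prop}\label{cz} Let $1<p<q<\infty$. For any distinct points $z_1, \ldots, z_N \in \C$, the displacement $\tau$ of the optimal map for the cost $|x|^p$ satisfies $\int \tau^q \ll C_{q+2}$, with an implied constant depending only on $p$ and $q$.
\end{prop}

Together, the two propositions show that
\begin{equation}\label{taumoments}
\E \int \tau^q \ll N \qquad \textrm{for all } p>1 \textrm{ and } 0<q<\infty .
\end{equation}
By \eqref{gradient}, it follows that $\E |\nabla C_p|^4 \le N \, \E \sum_i |g_i|^4 \ll N^2$. This also holds for $p=1$, when $|g_i| \le 1$. Lemma \ref{covlemma} (i) gives $\| C_p - \E C_p \|_4 \ll \sqrt{N}$. Only the second claim in \eqref{goal} remains.

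\subsection{The lower bound for the variance}

\begin{lem}\label{triangle} We have $\E \sum_i |g_i| \gg N$.
\end{lem}

\begin{proof} Let $\varepsilon>0$ be a small constant. Let $\mathcal{T} \subset \C^3$ be the open set of triples $(z+\varepsilon e_j)_{j=1}^3$ with $z \in \C$, $e_1+e_2+e_3=0$ and $|e_j - e^{2\pi \ii j/3}|<1/4$. Note that $\max_j \zeta \cdot e_j \ge |\zeta|/4$ for all $\zeta \in \C$. We claim that, wherever the other points are,
\begin{equation}\label{triangleclaim}
(z_1,z_2,z_3) \in \mathcal{T} \quad \Longrightarrow \quad |g_1|+|g_2|+|g_3| \gg 1 .
\end{equation}
Move the origin to $z$. Let $V=V_1 \cup V_2 \cup V_3$ and $r(x) = \sup_{|y| \le 2\varepsilon} |\nabla c(x-y) - \nabla c(x)|$, with $\nabla c(0)=0$. The $e_j$ are affinely independent, so $w_j = w - \varepsilon \xi \cdot e_j$ for some $w \in \mathbb{R}$ and $\xi \in \C$. For $x \in V_j$, the definition of the cells gives
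\[ (\nabla c(x) - \xi) \cdot e_j \ge \max_k \, (\nabla c(x)-\xi) \cdot e_k - 4r(x) \ge \frac{|\nabla c(x)-\xi|}{4} - 4r(x) . \]
Integrate over $V_j$ and sum over $j$. On the left $\xi$ cancels, and $|g_j + \int_{V_j} \nabla c| \le \int_{V_j} r$. Hence $\int_V |\nabla c - \xi| \ll \sum_j |g_j| + \int_V r$. The same bound follows for $3|\xi| \le |\int_V \nabla c| + \int_V |\nabla c-\xi|$. Thus
\[ \int_V |\nabla c| \ll \sum_{j=1}^3 |g_j| + \int_V r \]
with an absolute constant. For $|x| \ge \sqrt{\varepsilon}$ we have $r(x) \ll \sqrt{\varepsilon} |\nabla c(x)|$, and the integral of $r$ over $|x|<\sqrt{\varepsilon}$ is $O(\varepsilon)$. Since $m(V)=3$, we have $\int_V |\nabla c| \ge 2$. This proves \eqref{triangleclaim} for small $\varepsilon$.

Next, we count the triples in $\mathcal{T}$. We can write
\[ \rho_3 (x_1,x_2,x_3) = \prod_{i<j} |x_i-x_j|^{\beta} \int h_Y(x_1) h_Y(x_2) h_Y(x_3) \, \dd \nu (Y) \]
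with a positive measure $\nu$. Tile the plane with squares $Q$ of side $4$ and center $x_Q$. Given $Y$ and $Q$, let $h_Y(x) e^{-|x-x_Q|}$ attain its maximum $h^*$ at $x_0$. We have
\[ h_Y(x_0+u) = h_Y(x_0) |F(u)|^{\beta} e^{-\alpha |u|^2} \]
with an entire function $F$ such that $F(0)=1$. By maximality, $|F(u)|^{\beta} \le e^{\alpha |u|^2+|u|}$. The Cauchy estimate gives $|F| \ge 1/2$ on $B(0,3\varepsilon)$ if $\varepsilon$ is small. So $h_Y(x) e^{-|x-x_Q|} \gg h^*$ on $B(x_0,3\varepsilon)$, whereas $h_Y \ll h^*$ on $Q$. Integrating over $Y$, we obtain
\[ \int_{Q^3} \rho_3 \ll \int_{\mathcal{T}} e^{-|x_1-x_Q|} \rho_3 . \]
The left-hand side is at least $\E X(Q)-2$. Sum over the $(\pi/16+o(1))N$ squares meeting $D$, and use \eqref{outside}. We find that the expected number of triples in $\mathcal{T}$ is $\gg N$. By \eqref{triangleclaim}, the number of such triples is $\ll \sum_i |g_i|^{1/2} X(B(z_i,1))^2$. The Cauchy--Schwarz inequality and \eqref{counts} finish the proof.
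\end{proof}

\begin{proof}[Proof of Theorem \ref{main}] Let $\zeta=(\zeta_i)$ be an independent standard Gaussian vector in $\mathbb{R}^{2N}$, and let $0<t<1$. Let $V_i'$ and $g_i'$ be the cells and the vectors \eqref{gradient} for the points $z_i+t\zeta_i$. Two applications of the triangle inequality give
\[ \bigg( \sum_i \int_{V_i'} |x-z_i|^p \bigg)^{1/p} \le C_p^{1/p} + 2t \bigg( \sum_i |\zeta_i|^p \bigg)^{1/p} . \]
With $r_i = \varphi - w_i + c(\cdot - z_i)$, we therefore have
\[ \E \sum_i \int_{V_i'} r_i = \E \bigg( \sum_i \int_{V_i'} |x-z_i|^p - C_p \bigg) \ll tN . \]
As $r_i=0$ on $V_i$, Lemma \ref{stability} yields $\E \sum_i m(V_i \triangle V_i') \ll (L^{-1} + tL^{4p+12})N$. Further,
\[ |\nabla c(x+h) - \nabla c(x)| \ll |h| \big( |x|^{-1} + |x|^{p-1} + |h|^{p-1} \big), \]
and the integral of $|x|^{-1}$ over a set of measure $1$ is at most $2$. Choosing $L=t^{-1/(4p+13)}$, we deduce from \eqref{gradient} and the H\"older inequality that
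\[ \E \sum_i |g_i-g_i'| \ll (L^{-1/p}+t) N . \]

Let $v_i$ be the average of $g_i'/|g_i'|$ over $\zeta$, where $0/0=0$. This is a Gaussian convolution of a function bounded by $1$. Hence $|v_i| \le 1$, and the Bessel inequality gives $|\nabla v_i| \le 1/t$. Since $g_i \cdot g_i'/|g_i'| \ge |g_i| - 2|g_i-g_i'|$, Lemma \ref{triangle} shows that $\E \sum_i g_i \cdot v_i \gg N$ for a small enough constant $t$. As $\db_i C_p=g_i/2$, Lemma \ref{covlemma} (iii) gives $N^2 \ll N \, \Var C_p$. This proves \eqref{goal}, and with it the theorem.
\end{proof}

\section{The limit law}

\subsection{Truncating the cost}

Let $C_{p,R} \le C_p$ be the optimal cost of transporting $m_D$ to $X$ with the cost function $c_R$. We call a pair of functions $(\phi, \psi)$ \emph{feasible} if $\psi (y) - \phi (x) \le c_R (x-y)$ for all $x,y$. If $\phi$ is $\Lambda$-Lipschitz, then so is $\phi^c (y) = \inf_x (\phi (x) + c_R(x-y))$. The pair $(\phi, \phi^c)$ is feasible, and $\phi - \kappa \le \phi^c \le \phi$. Duality states that
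\begin{equation}\label{duality}
C_{p,R} = \max \left\{ \int \phi^c \, \dd X - \int_D \phi \, : \, \phi \textrm{ is } \Lambda \textrm{-Lipschitz} \right\} .
\end{equation}

\begin{lem}\label{truncation} For any $A>0$, we have $\E (C_p - C_{p,R}) \ll_A R^{-A} N$.
\end{lem}

\begin{proof} For $p=1$ the two costs are equal. For $p>1$ we use a Lipschitz truncation of $\varphi$. With a small constant $\varepsilon>0$, let
\[ \mathcal{G} = \{ x \in D \, : \, \tau (x) \le \varepsilon R, \ \M (\tau^{p-1})(x) \le (\varepsilon R)^{p-1} \} , \]
with the null set of \eqref{hajlasz} removed. Since $|\nabla \varphi| = p \tau^{p-1}$ on $D$, the function $\varphi$ is $O((\varepsilon R)^{p-1})$-Lipschitz on $\mathcal{G}$.

Let $x,x' \in \mathcal{G}$ and $T(x)=z_i$. Then $w_i - \varphi (x') \le c_R (x'-z_i)$. This is clear if $|x'-z_i| \le R$, and otherwise
\[ w_i - \varphi (x') = \tau (x)^p + \varphi (x) - \varphi (x') \le R^{p-1} |x'-z_i| \le c_R (x'-z_i) . \]
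So $\phi = \max_{z_i \in T(\mathcal{G})} (w_i - c_R (\cdot - z_i))$ is $\Lambda$-Lipschitz and equals $\varphi$ on $\mathcal{G}$. (Take $\phi=0$ if $\mathcal{G}$ is empty.) We have $\phi^c \circ T - \phi \ge \tau^p$ on $\mathcal{G}$, and $\phi^c \circ T - \phi \ge -\Lambda \tau - \kappa$ on all of $D$. By \eqref{duality},
\[ C_p - C_{p,R} \le \int_{D \setminus \mathcal{G}} (\tau^p + \Lambda \tau + \kappa) . \]
The maximal inequality and \eqref{taumoments} give $\E m(D \setminus \mathcal{G}) \ll_A R^{-A}N$ for every $A$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Splitting the cost over annuli}

Given an integer $M \ge 2$, let $d(x)$ be the distance from $x$ to the union of the circles $|x|=k \sqrt{N}/M$, $1 \le k<M$. Let $\ell=N^{1/8}$ and $A_0 = \{ d \le \ell/2 \}$. Let $A_1, \ldots, A_M$ be the components of $\C \setminus A_0$. They are at distance at least $\ell$ from each other.

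\begin{prop}\label{split} Fix $R \ge 2$ and $M \ge 2$. For all $N$ large enough in terms of $R$ and $M$, there exist real, admissible, invariant functions $Y_0, \ldots, Y_M$ with $|\nabla_i Y_k| \le 3 \Lambda \one_{A_k}(z_i)$ almost everywhere, such that $U=Y_0+\cdots+Y_M$ satisfies
\[ \E |\nabla C_p - \nabla U|^2 \ll N/R . \]
The implied constant does not depend on $R$ or $M$.
\end{prop}

\begin{proof} Let $L=R^{2p}$, $\theta = L^{-4p-13}$ and $b = \theta \Lambda (d-\ell)$. For a $(1-\theta)\Lambda$-Lipschitz function $a$ and an allocation $f$, define
\[ \begin{split} \mathcal{C}(f) &= \sum_i \int f_i (x) c_R (x-z_i) , \\ P_a (f) &= \sum_i \left( 1-\int f_i \right) (a+b)(z_i) - \int_D \bigg( 1-\sum_i f_i \bigg) (a-b) , \end{split} \]
and $U(a) = \min_f (\mathcal{C}(f) + P_a(f))$. Thus $P_a$ is the price of the unmatched mass, and vanishes if all the mass is matched. The functions $a \pm b$ are $\Lambda$-Lipschitz, so $U(a)$ is $\Lambda$-Lipschitz in each point. Directly from the definitions,
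\begin{equation}\label{weakduality}
U(a) \ge \int \psi \, \dd X - \int_D \phi \quad \textrm{if } (\phi, \psi) \textrm{ is feasible, } \phi \ge a-b \textrm{ and } \psi \le a+b .
\end{equation}

\noindent\textbf{Step 1.} We find a deterministic radial function $a$ such that
\begin{equation}\label{gooda}
\E U(a) \ge (1-\theta) \, \E C_{p,R} - 2 \theta N .
\end{equation}
Let $\eta>0$ be small. By the Arzel\`a--Ascoli theorem and scaling, there is a finite set $\mathcal{A}$ of $\Lambda$-Lipschitz functions, of cardinality independent of $N$, such that every $\Lambda$-Lipschitz function vanishing at $0$ is within $\eta \sqrt{N}$ of a member of $\mathcal{A}$ on $2D$.

Consider a configuration contained in $2D$. Let $\phi$ be a maximizer in \eqref{duality} with $\phi (0)=0$. Let $a_0 \in \mathcal{A}$ approximate it, and put $a=(1-\theta)a_0$. Write $b^{\pm}$ for the positive and negative parts of $b$, and let
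\[ \begin{split} \phi_1 &= \mathrm{median} \big( a-b^+, \ (1-\theta) \phi, \ a+b^+ \big), \\ \psi_1 &= \mathrm{median} \big( a-b^+-\kappa, \ (1-\theta) \phi^c, \ a+b^+-\kappa \big) . \end{split} \]
Each of the three pairs of corresponding entries is feasible. The median is monotone and commutes with adding a constant, so $(\phi_1, \psi_1)$ is feasible. Hence \eqref{weakduality} applies to $(\phi_1+b^-, \psi_1-b^-)$.

The functions $(1-\theta)\phi - \phi_1$ and $(1-\theta) \phi^c - \psi_1$ are $2\Lambda$-Lipschitz, and differ by at most $\kappa$. They vanish on $2D \setminus \Sigma$, where $\Sigma = \{ b \le \eta \sqrt{N} + \kappa \}$. Comparing their integrals along the optimal coupling for $C_2$, we get $U(a) \ge (1-\theta) C_{p,R} - Z$ with
\[ Z = \int b^- \, \dd (X+m) + \big( 2\Lambda \sqrt{C_2} + \kappa \sqrt{N} \big) \sqrt{X(\Sigma) + m(\Sigma)} . \]
This variable does not depend on $a_0$. By Lemma \ref{intensity} and Proposition \ref{moments}, we have $\E Z \ll_{R,M} N^{3/4} + \sqrt{\eta} N$ for large $N$.

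Fix $\eta$ so that $\E Z \le \theta N/4$ for large $N$. With probability at least $1/2$, all points lie in $2D$ and $Z \le \theta N$. So there is a deterministic $a \in (1-\theta) \mathcal{A}$ with
\[ \Pr \big( U(a) - (1-\theta) C_{p,R} \ge -\theta N \big) \ge \frac{1}{2|\mathcal{A}|} . \]
By Lemma \ref{covlemma} (i), the variance of $U(a) - (1-\theta) C_{p,R}$ is $O(\Lambda^2 N)$. The Chebyshev inequality now gives \eqref{gooda} for this $a$ and large $N$. Finally, $U(a)$ is a minimum of affine functions of $a$, and $\E U(a)$ does not change when $a$ is rotated. Replacing $a$ by its average over rotations therefore preserves \eqref{gooda}.

\vspace{2mm}

\noindent\textbf{Step 2.} With this radial $a$, define
\[ U = \min_f \big( \mathcal{C}(f) + (1-\theta) P_a (f) \big) \le C_{p,R} . \]
Up to an additive constant,
\[ U = (1-\theta) \int (a+b) \, \dd X + \min_f \sum_i \int f_i(x) \tilde{c}(x,z_i), \]
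where
\[ \begin{split} \tilde{c}(x,y) &= c_R (x-y) + (1-\theta) \big( a(x)-a(y)-b(x)-b(y) \big) \\ &\ge (1-\theta) \Big( \theta \Lambda \big( |x-y| - d(x) - d(y) + 2\ell \big) - \kappa \Big) . \end{split} \]
If the segment from $x$ to $y$ meets $A_0$, then $d(x)+d(y) \le |x-y|+\ell$, so $\tilde{c}(x,y)>0$ for large $N$. A minimizer thus only matches $x$ and $z_i$ lying in the same $A_k$, $k \ge 1$. The minimum is the sum over $k$ of the minima over allocations supported in $A_k$. The $k$th term is invariant, is $2\Lambda$-Lipschitz in each point, and depends only on the points in $A_k$.

The radial function $a+b$ is a sum of $M+1$ radial $\Lambda$-Lipschitz functions whose gradients vanish outside $A_0, \ldots, A_M$, respectively. Collecting the terms gives $U=Y_0+\cdots+Y_M$ with the required properties.

\vspace{2mm}

\noindent\textbf{Step 3.} Let $f$ be a minimizer in the definition of $U$. All estimates for $f$ below follow from pointwise bounds which do not depend on its choice. We have
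\[ C_{p,R} \ge U \ge \theta \, \mathcal{C}(f) + (1-\theta) U(a) . \]
Since $\E C_{p,R} \le \E C_p \ll N$, estimate \eqref{gooda} and Lemma \ref{truncation} give
\begin{equation}\label{nearoptimal}
\E \mathcal{C}(f) \ll N \qquad \textrm{and} \qquad \E (C_p-U) \ll \theta N
\end{equation}
with constants independent of $R$ and $M$.

Let $\nu = \sum_i (1-\int f_i) \delta_{z_i} + (1-\sum_i f_i) m_D$ be the unmatched mass. Then
\[ P_a(f) = \int a \, \dd (X-m_D) + \sum_i \int f_i (x) (a(x)-a(z_i)) + \int b \, \dd \nu , \]
hence $(1-\theta) \int b \, \dd \nu \le C_p + \Lambda C_1 + \kappa N$. We have $b \ge \theta \Lambda \ell$ on $\{ d \ge 2\ell \}$. On the complement $|b| \le \Lambda \ell$, and its expected $(X+m)$-measure is $O_M(\ell \sqrt{N})$. Therefore $\E \nu (\C) = o(N)$.

Introduce Lagrange multipliers for the $N$ constraints $\int f_i \le 1$, which hold strictly for the zero allocation. We obtain weights $\tilde{w}_i$ such that, with
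\[ \tilde{\varphi} = \max \Big\{ (1-\theta)(a-b), \ \max_i \big( \tilde{w}_i - c_R (\cdot - z_i) \big) \Big\}, \qquad r_i = \tilde{\varphi} - \tilde{w}_i + c_R (\cdot - z_i) , \]
we have $U = \sum_i \tilde{w}_i - \int_D \tilde{\varphi}$ and $f_i r_i=0$. The cells of the original problem satisfy
\[ \sum_i \int_{V_i} r_i = \sum_i \int_{V_i} c_R(x-z_i) - U \le C_p-U . \]
Apply Lemma \ref{stability} to $(\one_{V_i})$ and $f$. By \eqref{nearoptimal} and $|x| \le 1+c_R(x)$,
\begin{equation}\label{closecells}
\E \sum_i \int |\one_{V_i} - f_i| \le \E \nu (\C) + 2 \, \E \sum_{i \neq j} \int_{V_i} f_j \ll \frac{N}{L} .
\end{equation}

As in \eqref{gradient}, almost everywhere
\[ \nabla_i U = \int f_i (x) \nabla c_R (z_i-x) + (1-\theta) \left( 1-\int f_i \right) \nabla (a+b)(z_i) . \]
Let $g_i^R = \int_{V_i} \nabla c_R (z_i-x)$. Both $g_i^R$ and $\nabla_i U$ have length at most $\Lambda$, and they differ by at most $2\Lambda \int |\one_{V_i}-f_i|$. By \eqref{closecells},
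\[ \E \sum_i |g_i^R - \nabla_i U|^2 \ll \Lambda^2 N/L \ll N/R . \]
Finally, $g_i^R=g_i$ if $p=1$. If $p>1$, then $\E \sum_i |g_i-g_i^R|^2 \ll \E \int_{\{ \tau>R \}} \tau^{2p-2} \ll N/R$ by \eqref{taumoments}.
\end{proof}

\subsection{Proof of the limit law}

\begin{proof}[Proof of Theorem \ref{clt}] Write $\tilde{F}=(F-\E F)/\sqrt{N}$. Fix $R$ and $M$, and let $Y_k$ be as in Proposition \ref{split}. All estimates below are uniform for $s$ in a fixed bounded interval. Since $\E X(A_0)=o(N)$, Lemma \ref{covlemma} (i) gives
\begin{equation}\label{l2approx}
\big\| \tilde{C}_p - \tilde{Y}_1 - \cdots - \tilde{Y}_M \big\|_2 \ll R^{-1/2}+o(1) .
\end{equation}
By Lemma \ref{covlemma} (ii), we have $\E \tilde{Y}_j \tilde{Y}_k = o(1)$ for $1 \le j<k \le M$. The same lemma, applied to $F=\exp (\ii s \tilde{Y}_k)$ and $G=\exp (-\ii s (\tilde{Y}_1 + \cdots + \tilde{Y}_{k-1}))$ for $2 \le k \le M$, shows that
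\[ \E \exp \bigg( \ii s \sum_{k=1}^M \tilde{Y}_k \bigg) = \prod_{k=1}^M \E \exp (\ii s \tilde{Y}_k) + o(1) . \]
We have $m(A_k \cap D) \le 2N/M$. So Lemma \ref{covlemma} (i), \eqref{counts} and \eqref{outside} give
\[ \left| \E e^{\ii s \tilde{Y}_k} - e^{-s^2 \Var \tilde{Y}_k/2} \right| \ll \E |\tilde{Y}_k|^3 \ll \Lambda^3 \, \E \left( \frac{X(A_k)}{N} \right)^{3/2} \ll \frac{\Lambda^3}{M^{3/2}} + o(1) . \]
Combining these estimates with \eqref{l2approx}, we obtain
\[ \limsup_{N \to \infty} \, \sup_s \left| \E e^{\ii s \tilde{C}_p} - e^{-s^2 \Var \tilde{C}_p/2} \right| \ll \frac{1}{\sqrt{R}} + \frac{\Lambda^3}{\sqrt{M}} . \]
Let first $M \to \infty$, then $R \to \infty$. The left-hand side is thus zero. Since $\Var \tilde{C}_p \asymp 1$ by \eqref{goal}, we may take $s=t/(\Var \tilde{C}_p)^{1/2}$ with any fixed real $t$. Hence $(C_p - \E C_p)/\sqrt{\Var C_p}$ converges in distribution to a standard Gaussian. The reduction step finishes the proof.
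\end{proof}

\section*{Appendix}

We prove Proposition \ref{cz}. Let $1<p<q<\infty$. We begin with a form of the $L^{\infty}$ estimate of Bouchitt\'e, Jimenez and Rajesh \cite{BJR}.

\begin{lem}\label{linfty} There is a constant $\theta=\theta (p)>0$ with the following property. Let $x \in D$ and $d=\tau (x)$. Then either $\dist (T(x),D)>\theta d$, or $\tau \ge \theta d$ on a subset of $B(x,d)$ of measure $\gg d^2$.
\end{lem}

\begin{proof} Let $y$ be the point of the closed disk nearest to $T(x)$, and assume that $|y-T(x)| \le \theta d$. Then $(1-\theta)d \le |x-y| \le d$, so the set $D \cap B((x+y)/2, \theta d)$ has measure $\gg d^2$. If it contained a point $x'$ with $\tau (x')<\theta d$, then the definition of the cells would give
\[ d^p \le |x-T(x')|^p + |x'-T(x)|^p \le 2(1/2+2\theta)^p d^p . \]
This is false for small $\theta$, as $p>1$.
\end{proof}

Let $S$ be the optimal map for the exponent $q+2$, and let $r_i$ be the supremum of $|x-z_i|$ on $S^{-1}(z_i)$. Lemma \ref{linfty}, applied to $S$, shows that $r_i \ll \M (\one_D |S-\mathrm{id}|)$ almost everywhere on $S^{-1}(z_i)$. Hence $\sum_i r_i^{q+2} \ll C_{q+2}$. The function $f(x) = \max_i (2r_i - |x-z_i|)^+$ is $1$-Lipschitz, and
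\begin{equation}\label{majorant}
|S(x)-x| \le f(x), \qquad \dist (z_i,D) \le f(z_i) .
\end{equation}
As $\int f^q \ll \sum_i r_i^{q+2}$, it suffices to prove that $\int \tau^q \ll \int f^q$.

From now on we use only that $T$ is optimal from a disk to a finitely supported measure, that $S$ has the same image measure, and that $f$ is $1$-Lipschitz and satisfies \eqref{majorant}. These properties are preserved by translations and dilations. They imply, by Lemma \ref{linfty}, that
\begin{equation}\label{spread}
\int_{B(x,2d)} (\tau^p + f^p) \gg d^{p+2} \qquad \textrm{for } d=\tau (x) \textrm{ and for } d=f(x) .
\end{equation}

\begin{lem}\label{approximation} There is a constant $K_0=K_0(p) \ge 1$ such that for every $\varepsilon>0$ there is $K=K(p,\varepsilon) \ge 1$ with the following property. Let $t>0$ and $r \ge Kt$. Assume that for every $r' \ge r$, the averages of $\tau^p$ and $(Kf)^p$ on $B(x_0,r')$ are at most $t^p$. Then
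\[ \int_{B(x_0,6r)} \tau^p \one_{\{ \tau > K_0 t \}} \le \varepsilon t^p r^2 . \]
\end{lem}

\begin{proof} The constant $K_0$ is chosen at the end. Suppose that the claim fails for some $\varepsilon$ and for $K=n$, $n=1,2,\ldots$. After rescaling, $x_0=0$, $r=1$ and $t_n \le 1/n$. Denote the data by $D_n, T_n, S_n, \tau_n, f_n$, and let
\[ v_n = \one_{D_n} \frac{T_n - \mathrm{id}}{t_n}, \qquad s_n = \one_{D_n} \frac{S_n - \mathrm{id}}{t_n} . \]
The averages of $|v_n|^p$ on $B(0,r')$, $r' \ge 1$, are at most $1$, and $s_n \to 0$ in $L^p_{\mathrm{loc}}$. By assumption,
\begin{equation}\label{contradiction}
\int_{B(0,6)} |v_n|^p \one_{\{ |v_n|>K_0 \}} > \varepsilon .
\end{equation}
In particular, $D_n$ meets $B(0,6)$. Optimality gives $\int |v_n|^p \le \int |s_n|^p$, so the radii of $D_n$ must tend to infinity. Along a subsequence, $D_n$ converges locally to a set $H$, which is an open half-plane or the plane. We may also assume that $v_n \to v$ weakly in $L^p_{\mathrm{loc}}$, where $v=0$ outside $H$.

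Divide the potential and the weights by $t_n^{p-1}$. We get a function $u_n$ on $D_n$ and a function $\psi_n$ on the target points such that $\nabla u_n = \nabla c (v_n)$ and
\begin{equation}\label{scaleddual}
\psi_n (y) \le u_n (x) + t_n c \left( \frac{y-x}{t_n} \right), \qquad \textrm{with equality for } y=T_n(x) .
\end{equation}
Extend $u_n$ by inversion in the circle $\partial D_n$. If $H$ is a half-plane, these inversions converge locally in $C^1$ to the reflection in $\partial H$. After adding a constant to both $u_n$ and $\psi_n$, the sequence $u_n$ is bounded in $W^{1,p'}_{\mathrm{loc}}(\C)$. Along a subsequence it converges to some $u$, weakly in this space and strongly in $L^{p'}_{\mathrm{loc}}$. If $H$ is a half-plane, then $u$ is even with respect to $\partial H$.

By \eqref{spread}, both $d=\tau_n(x)$ and $d=f_n(x)$ satisfy $d^{p+2} \ll t_n^p (1+|x|+d)^2$. Hence both are $o(1+|x|)$ uniformly in $x$. Let $\chi \in C_c^{\infty}(\C)$. On $D_n$, the functions $\chi \circ T_n$ and $\chi \circ S_n$ then vanish outside a fixed disk, and are uniformly within $o(1)$ of $\chi$. Moreover,
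\[ \one_{D_n} \frac{\chi \circ T_n - \chi \circ S_n}{t_n} \to \nabla \chi \cdot v \qquad \textrm{weakly in } L^p . \]
The left-hand side has integral zero, so $\int \nabla \chi \cdot v=0$. By density this extends to compactly supported test functions in $W^{1,p'}$. In particular, $\int u \nabla \chi \cdot v = -\int \chi \nabla u \cdot v$.

Now let $\chi \ge 0$, and let $b$ be a smooth vector field with compact support in $H$. The functions $(\chi \psi_n) \circ T_n$ and $(\chi \psi_n) \circ S_n$ have the same integral over $D_n$. Use the equality in \eqref{scaleddual} for the first. For the second, use the inequality at the point $x-t_n b(x)$, which lies in $D_n$ for large $n$. This gives
\begin{multline*}
\int_{D_n} (\chi \circ T_n) c(v_n) + \int_{D_n} \frac{\chi \circ T_n - \chi \circ S_n}{t_n} u_n \\ \le \int_{D_n} (\chi \circ S_n) \left( \frac{u_n (x-t_n b(x)) - u_n(x)}{t_n} + c(b+s_n) \right) .
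\end{multline*}
The difference quotient converges weakly in $L^{p'}$ to $-b \cdot \nabla u$. Therefore
\[ \limsup_{n \to \infty} \int \chi c(v_n) \le \int_H \chi \big( \nabla u \cdot v + c(b) - b \cdot \nabla u \big) . \]
Take the infimum over $b$, and let $c^*$ be the Legendre transform of $c$. By weak lower semicontinuity and the Young inequality,
\[ \int \chi c(v) \le \liminf_{n \to \infty} \int \chi c(v_n) \le \limsup_{n \to \infty} \int \chi c(v_n) \le \int_H \chi \big( \nabla u \cdot v - c^* (\nabla u) \big) \le \int \chi c(v) . \]
So equality holds throughout. It follows that $v_n \to v$ strongly in $L^p_{\mathrm{loc}}$, and that $v=\nabla c^* (\nabla u)$ on $H$.

Since $\int_H \nabla \chi \cdot v=0$ for all $\chi \in C_c^{\infty}(\C)$, reflection shows that $u$ is a weak solution of $\mathrm{div} (|\nabla u|^{p'-2} \nabla u)=0$ in the whole plane. Such solutions satisfy the interior estimate \cite{DB,L}
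\[ \sup_{B(0,r)} |\nabla u|^{p'} \ll r^{-2} \int_{B(0,2r)} |\nabla u|^{p'} . \]
As $r \to \infty$, the upper limit of the right-hand side is bounded in terms of $p$. Hence $|v| \le K_0/2$ for a suitable $K_0=K_0(p)$. The integral in \eqref{contradiction} is then at most $2^p \int_{B(0,6)} |v_n-v|^p \to 0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cz}] Let $\varepsilon>0$, let $K$ be as in Lemma \ref{approximation}, and put $K_1=\max \{ 36, 2K_0 \}$. Let $A(x,r)^p$ be the average of $\tau^p$ on $B(x,r)$, and define
\[ G(x) = \sup_{r>0} \min \{ A(x,r), r/K \}, \qquad f^* = (\M (f^p))^{1/p} . \]
Since $\tau$ is bounded with compact support and $q>p$, we have $G \in L^q$. By \eqref{spread}, $\tau \ll KG + f^*$.

Fix $t>0$, and let $E=\{ G>K_1 t, \ Kf^* \le t \}$. For $x \in E$, let $r_x$ be the largest radius with $A(x,r_x)=t$. Then $r_x>Kt$, and Lemma \ref{approximation} applies to $B(x,r_x)$. By the Vitali lemma, we can select disjoint disks $B(x_j,r_j)$ among these such that the disks $B(x_j,5r_j)$ cover $E$. For $y \in B(x_j,r_j)$ we have $A(y,2r_j)>t/4$. Hence $\sum_j r_j^2 \le m\{ G>t/4 \}$.

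Let $y \in E \cap B(x_j,5r_j)$. For $r \ge r_j$, we have $A(y,r)^p \le 36 A(x_j,6r)^p \le 36 t^p$. So $A(y,r)>K_1 t$ for some $r<r_j$, and
\[ \M \big( \tau^p \one_{\{ \tau>K_0 t \}} \one_{B(x_j,6r_j)} \big) (y) > (K_1^p - K_0^p) t^p \ge t^p . \]
The weak type maximal inequality and Lemma \ref{approximation} give $m(E \cap B(x_j,5r_j)) \ll \varepsilon r_j^2$. We conclude that
\[ m \{ G>K_1 t \} \le O(\varepsilon) \, m\{ G>t/4 \} + m \{ Kf^*>t \} . \]
Integrate against $t^{q-1} \, \dd t$, and choose $\varepsilon$ small in terms of $p$ and $q$. This yields $\int G^q \ll \int (f^*)^q \ll \int f^q$. Hence $\int \tau^q \ll \int f^q \ll C_{q+2}$.
\end{proof}

\end{document}
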